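# Same-Decision Probability: A Direct Proof of $\mathrm{PP}^{\mathrm{PP}}$-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Choi, Xue and Darwiche that comparing a same-decision probability with a given number is $\mathrm{PP}^{\mathrm{PP}}$-complete. The proof starts from the definition of the class, and uses no complete problem and no theorem about the counting hierarchy. For hardness, the hidden variables guess the run of an oracle machine, and the error in the guess is multiplied by a random sign. Incorrect guesses then cancel in pairs, so they never have to be detected. Both hardness and membership rest on one identity about comparison with a uniformly random integer.

*Keywords:* Bayesian networks, same-decision probability, computational complexity of reasoning, counting hierarchy

## 1. Introduction

Decisions supported by a Bayesian network are often made by comparing a posterior probability with a threshold. Choi et al. (2012) proposed to measure the robustness of such a decision by the *same-decision probability*, the chance that the decision would stand if certain hidden variables were revealed. They showed that the associated decision problem is $\mathrm{PP}^{\mathrm{PP}}$-complete.

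Their membership proof adapts a sampling procedure of Darwiche (2009), and relies on marginal inference being in PP. Their hardness proof translates the problem MAJ-MAJ-SAT into a network. This translation is short because the difficulty lies in the completeness of MAJ-MAJ-SAT. That problem has a single inner majority test, whereas a $\mathrm{PP}^{\mathrm{PP}}$ machine asks many adaptive queries. Its completeness rests on the work of Wagner (1986) on counting quantifiers, and on the theorem of Torán (1991) that these quantifiers capture oracle machines; see also Allender and Wagner (1990) and Akmal and Williams (2021).

The usual route through these results is to guess the exact count behind each oracle answer, and then to verify the guesses. One merges the equality tests, converts the merged test into a threshold test, adjusts the outer threshold for the discarded guesses, and encodes the result as a formula while preserving both majorities.

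Our proof keeps Torán's idea of guessing exact counts, but does not verify them. First, we give the total error a random sign, so that each incorrect guess votes once for the decision and once against it. This removes the equality test, its conversion and the threshold adjustment. Second, we read a circuit directly as a network, so no formula is needed. Third, we obtain membership from the identity used for hardness, with no sampling from the network and no case analysis. The only result we import is the simulation of deterministic algorithms by circuits.

Several other ingredients are standard. Packing integers as the digits of one number is folklore, as is making unwanted computations accept with probability one half. Viewing PP through signs of integer sums is due to Fenner et al. (1994); see de Campos et al. (2017) for weighted sums and their use with probabilistic networks. Encoding gates as network nodes goes back to Cooper (1990). Our contribution is to combine these through the random sign into a single direct reduction.

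## 2. An Introductory Example

We follow the notation of Choi et al. (2012): $\mathbf{X}$ is a set of network variables and $\mathbf{x}$ is an instantiation of it. We write $\mathbf{x}\sim\mathbf{w}$ when two instantiations are compatible, and $[\,\cdot\,]$ for the indicator of a condition.

Suppose a machine asks about one count $c\in\{0,1,2,3\}$, and returns the verdict $+1$ if $c>1$ and $-1$ otherwise. Suppose the true count is $c=2$. We guess a count $v$ and a verdict $a$ uniformly at random, and let $b$ be the verdict the machine would return if the count were $v$. The error

$$\Delta=(b-a)+4(c-v)$$

is even, and vanishes only when both guesses are right. We then draw a random sign $s$ and look at the score $a+s\Delta$.

Table 1: Scores for the eight guesses. Positive scores are in bold.

| $v$ | $a$ | $\Delta$ | score for $s=+1$ | score for $s=-1$ |
|---|---|---|---|---|
| 0 | −1 | 8 | **7** | −9 |
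| 0 | +1 | 6 | **7** | −5 |
| 1 | −1 | 4 | **3** | −5 |
| 1 | +1 | 2 | **3** | −1 |
| 2 | −1 | 2 | **1** | −3 |
| 2 | +1 | 0 | **1** | **1** |
| 3 | −1 | −2 | −3 | **1** |
| 3 | +1 | −4 | −3 | **5** |

In Table 1, each incorrect guess has exactly one positive score. The correct guess votes twice for the true verdict, and so decides the majority. The score is also affine in $c$, which will let a network compute it simply by averaging.

## 3. Same-Decision Probability

Networks are given by explicit conditional probability tables (CPTs). All numbers in the input are rationals written in binary.

**Definition 1** (Choi et al., 2012). *Take a Bayesian network $\mathcal{N}$, evidence $\mathbf{e}$, a state $d$ of a variable $D$, and hidden variables $\mathbf{H}$, where $\{D\}$, $\mathbf{E}$ and $\mathbf{H}$ are disjoint. Assume $Pr(\mathbf{e})>0$ and $Pr(d\mid\mathbf{e})\ge T$ for a threshold $T$. The **same-decision probability** is*

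$$\mathrm{SDP}=\sum_{\mathbf{h}}\,[Pr(d\mid\mathbf{e},\mathbf{h})\ge T]\;Pr(\mathbf{h}\mid\mathbf{e}),$$

*where the sum ranges over the $\mathbf{h}$ with $Pr(\mathbf{h}\mid\mathbf{e})>0$.*

The corresponding decision problem is as follows.

> **D-SDP**: Given $\mathcal{N},\mathbf{e},d,\mathbf{H},T$ as in Definition 1 and a probability $p$, is $\mathrm{SDP}>p$?

Inputs that violate the assumptions of Definition 1 count as no-instances. Appendix A covers other conventions.

A language is in PP if some polynomial-time machine with fair coins accepts with probability greater than $\frac12$ exactly on its members (Gill, 1977). Giving the machine an oracle for a language $A$ defines $\mathrm{PP}^A$, and $\mathrm{PP}^{\mathrm{PP}}$ is the union of these classes over $A\in\mathrm{PP}$.

**Theorem 1** (Choi et al., 2012). *D-SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions.*

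We prove membership in Section 4 and hardness in Section 5. Both use the next identity.

**Lemma 1.** *Let $K$ be a positive integer and $g$ an integer random variable with $|g|\le K$. If $u$ is independent of $g$ and uniform on $\{-K,\dots,K-1\}$, then*

$$Pr(u<g)=\frac12+\frac{\mathrm{E}[g]}{2K}.$$

**Proof** For each value of $g$, exactly $K+g$ of the $2K$ values of $u$ lie below it. □

## 4. Deciding the Same-Decision Probability

Lemma 1 gives a *sign test*. Let $g(z,x)$ be an integer computable in polynomial time, where $x$ ranges over the bit strings of some length polynomial in $|z|$. Choose $K=2^{\mathrm{poly}(|z|)}$ bounding $|g|$, draw $x$ and $u$ uniformly, and accept if $u<g(z,x)$. This shows that the question "is $\sum_x g(z,x)>0$?" is in PP. If computing $g$ uses an oracle $A$, the question is in $\mathrm{PP}^A$.

We apply this test to two sums over complete network instantiations $\mathbf{x}$. Each $\mathbf{x}$ has one binary code, and all other strings contribute zero. Since $Pr(\mathbf{x})$ is a product of one entry from each CPT, the terms of both sums become integers when multiplied by the product of all denominators in the input. This factor has polynomially many bits and does not change signs.

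**Theorem 2.** *D-SDP is in $\mathrm{PP}^{\mathrm{PP}}$.*

**Proof** Let $A$ be the set of tuples $(\mathcal{N},d,T,\mathbf{w})$, with $\mathbf{w}$ a partial instantiation, such that

$$\sum_{\mathbf{x}\sim\mathbf{w}}\big(T-[\mathbf{x}\sim d]\big)\,Pr(\mathbf{x})>0. \tag{1}$$

By the sign test, $A\in\mathrm{PP}$. When $Pr(\mathbf{w})>0$, Inequality 1 says that $Pr(d\mid\mathbf{w})<T$. Writing $\mathbf{h}_{\mathbf{x}}$ for the restriction of $\mathbf{x}$ to $\mathbf{H}$, we therefore have

$$Pr(\mathbf{e})\,(\mathrm{SDP}-p)=\sum_{\mathbf{x}\sim\mathbf{e}}\big([(\mathcal{N},d,T,\mathbf{e}\mathbf{h}_{\mathbf{x}})\notin A]-p\big)\,Pr(\mathbf{x}). \tag{2}$$

Our machine rejects if $(\mathcal{N},d,T,\mathbf{e})\in A$, since then $Pr(d\mid\mathbf{e})<T$. Otherwise it runs the sign test, with oracle $A$, on the sum in Equation 2. If $Pr(\mathbf{e})=0$, this sum is zero and the answer is no. In all remaining cases it is positive iff $\mathrm{SDP}>p$. □

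## 5. Simulating an Oracle Machine

We use the following textbook fact (Arora and Barak, 2009, Theorem 6.6 and Remark 6.7). Fix a deterministic polynomial-time algorithm with a one-bit output $F(z,w)$. Given $z$ and $\ell$, one can construct, in time polynomial in $|z|+\ell$, a Boolean circuit of fan-in at most two that computes $F(z,\cdot)$ on $\{0,1\}^\ell$.

### 5.1. Guessing a Run

Let $L\in\mathrm{PP}^{\mathrm{PP}}$ be decided by a machine $M$ with oracle $A$, and let $R$ be a PP machine for $A$. We clock $M$ so that it runs in polynomial time whatever answers it receives. Fix an input $z$ and let $\pi$ be the probability that $M^A$ accepts it, so that $z\in L$ iff $\pi>\frac12$.

Choose $n\ge1$, polynomial in $|z|$, that bounds the running time of $M$ and that of $R$ on any query $M$ can write. By adding unused coins and ignored queries, we may assume that both machines take $n$ coins and that $M$ asks exactly $n$ queries. Let $R(q,y)\in\{0,1\}$ indicate whether $R$ accepts $q$ with coins $y$, and put

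$$c(q)=\sum_{y\in\{0,1\}^n}R(q,y),\qquad B=2^{n+1}.$$

Then $0\le c(q)<B$, and $q\in A$ iff $c(q)>2^{n-1}$.

A *guess* is a pair $(v,a)$ with $v\in\{0,\dots,B-1\}^n$ and $a\in\{-1,+1\}$. Given a guess and coins $r\in\{0,1\}^n$, run $M$ on $z$, answering its $i$-th query "yes" iff $v_i>2^{n-1}$. This takes polynomial time and needs no oracle. Let $q_1,\dots,q_n$ be the queries asked, and let $b$ be $+1$ if this run accepts and $-1$ otherwise. The guess is *correct for $r$* if

$$v_1=c(q_1),\quad\dots,\quad v_n=c(q_n),\quad a=b.$$

Since $q_i$ depends only on $r,v_1,\dots,v_{i-1}$, these equations determine $v_1,\dots,v_n,a$ in turn. Hence each $r$ has exactly one correct guess, and its $a$ is the verdict of $M^A$ with coins $r$.

### 5.2. Constructing the Network

For a sign $s\in\{-1,+1\}$ and a string $y\in\{0,1\}^n$, define the integer

$$g=a+s\Big((b-a)+\sum_{i=1}^n B^i\big(2^nR(q_i,y)-v_i\big)\Big). \tag{3}$$

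Put $K=B^{n+1}$, so that $|g|\le 1+(B-1)\sum_{i=0}^nB^i=K$, and let $u$ range over $\{-K,\dots,K-1\}$.

Each of $r,v,a,s,y,u$ ranges over a set whose size is a power of two, so we identify each with a block of bits. The bit $[u<g]$ is computable in polynomial time from $z$ and these $O(n^2)$ bits. Build a circuit for it, and read the circuit as a Bayesian network: the inputs are roots with uniform priors, and the gates are nodes with deterministic CPTs.

Let $D$ be the output gate and $d$ its state $1$. Let $\mathbf{H}$ consist of the bits of $r,v,a,s$. Take empty evidence and $T=p=\frac12$. The whole construction takes polynomial time.

**Theorem 3.** *This instance satisfies $Pr(d)\ge T$, and it has $\mathrm{SDP}>\frac12$ iff $z\in L$.*

**Proof** Fix $\mathbf{h}=(r,v,a,s)$. The average of $2^nR(q_i,y)$ over $y$ is $c(q_i)$, so Lemma 1 gives

$$Pr(d\mid\mathbf{h})=\frac12+\frac{a+s\Delta}{2K},\qquad\text{where}\quad \Delta=(b-a)+\sum_{i=1}^nB^i\big(c(q_i)-v_i\big). \tag{4}$$

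The signs $a$ and $s$ have mean zero, and $s$ is independent of $\Delta$. Averaging over $\mathbf{h}$ therefore gives $Pr(d)=\frac12=T$.

By Equation 4, SDP is the probability that $a+s\Delta\ge0$. Fix $r$ and a guess.

- If the guess is correct, then $\Delta=0$. For either sign $s$, we have $a+s\Delta\ge0$ iff $M^A$ accepts with coins $r$.
- If the guess is incorrect, then some power $B^j$, with $0\le j\le n$, has a nonzero coefficient in $\Delta$. Take the least such $j$. This coefficient is smaller than $B$ in absolute value, so $B^{j+1}$ does not divide $\Delta$, and $\Delta\ne0$. As $\Delta$ is even, $|\Delta|\ge2>|a|$. Thus $a+s\Delta\ge0$ for exactly one of the two signs $s$.

For every $r$, the guess is correct with the same probability $\varepsilon=1/(2B^n)$. Hence

$$\mathrm{SDP}=\varepsilon\pi+(1-\varepsilon)\cdot\frac12=\frac12+\varepsilon\Big(\pi-\frac12\Big),$$

which exceeds $\frac12$ iff $\pi>\frac12$. □

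Since $L$ was arbitrary, D-SDP is $\mathrm{PP}^{\mathrm{PP}}$-hard. Together with Theorem 2, this proves Theorem 1.

## 6. Conclusion

We derived the $\mathrm{PP}^{\mathrm{PP}}$-completeness of the same-decision probability from the definition of the class. Membership consists of two sign tests. Hardness consists of the single comparison $u<g$, in which a random sign cancels all incorrect guesses about the oracle. The hard instances have no evidence, have $T=p=\frac12$, and use only binary variables with at most two parents.

## Appendix A. On Other Conventions

Choi et al. (2012) also use strict thresholds, and decisions confirmed by falling below a threshold. The proof covers both.

For strict thresholds, use $T=\frac12-\frac1{4K}$ in Section 5. Then $Pr(d)>T$. Since $a+s\Delta$ is an integer, Equation 4 shows that $Pr(d\mid\mathbf{h})>T$ iff $a+s\Delta\ge0$, so SDP is unchanged. For membership, negating the sum in Inequality 1 gives a PP oracle for $Pr(d\mid\mathbf{w})>T$, which takes the place of the complement of $A$.

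Suppose next that inputs with $Pr(d\mid\mathbf{e})<T$ are admitted, with SDP then counting the scenarios below the threshold. Hardness is unaffected. For membership, the first query in the proof of Theorem 2 recognizes such an input. Instead of rejecting, the machine then uses Equation 2 with $\in$ in place of $\notin$.

## References

Akmal, S., Williams, R., 2021. MAJORITY-3SAT (and related problems) in polynomial time. arXiv:2107.02748.

Allender, E., Wagner, K. W., 1990. Counting hierarchies: Polynomial time and constant depth circuits. Bulletin of the EATCS 40, 182–194.

Arora, S., Barak, B., 2009. Computational Complexity: A Modern Approach. Cambridge University Press.

Choi, A., Xue, Y., Darwiche, A., 2012. Same-decision probability: A confidence measure for threshold-based decisions. International Journal of Approximate Reasoning 53 (9), 1415–1428.

Cooper, G. F., 1990. The computational complexity of probabilistic inference using Bayesian belief networks. Artificial Intelligence 42 (2–3), 393–405.

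Darwiche, A., 2009. Modeling and Reasoning with Bayesian Networks. Cambridge University Press.

de Campos, C. P., Stamoulis, G., Weyland, D., 2017. A structured view on weighted counting with relations to counting, quantum computation and applications. arXiv:1701.06386.

Fenner, S., Fortnow, L., Kurtz, S., 1994. Gap-definable counting classes. Journal of Computer and System Sciences 48 (1), 116–148.

Gill, J., 1977. Computational complexity of probabilistic Turing machines. SIAM Journal on Computing 6 (4), 675–695.

Torán, J., 1991. Complexity classes defined by counting quantifiers. Journal of the ACM 38 (3), 753–774.

Wagner, K. W., 1986. The complexity of combinatorial problems with succinct input representation. Acta Informatica 23 (3), 325–356.
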